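# Delay Optimal Scheduling Without Forecasts: Tight Bounds for Battery-Free I.I.D. Fading Links and Linear-Power Battery Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter that combines harvested energy with a reliable energy source (RES) can trade queueing delay for RES power. We determine the largest improvement of this tradeoff that perfect knowledge of the future can bring in two slotted models. The first has no battery. It allows any superlinear convex energy–rate function, i.i.d. fading and harvesting with any joint law, and arbitrary traffic independent of them. The second has any finite battery and arbitrary integer traffic and harvests, with one unit of energy per packet and no rate limit. In both models, a randomized causal policy that knows no statistics keeps the expected weighted sum of delay and RES energy within a factor $e/(e-1)$ of the clairvoyant optimum, over every horizon. For stationary inputs, if a clairvoyant achieves delay $D$ with RES power $p$, then delay $\alpha D$ is causally achievable with power $\alpha\ln\frac{\alpha}{\alpha-1}\cdot p$, for every $\alpha>1$. Every point of this curve is tight, already for Bernoulli data and energy arrivals. The proof rests on exact formulas for the clairvoyant cost and on an exchange inequality that replaces transmissions chosen in hindsight by causal ones. We also show that no such bound holds in general when a battery is combined with a nonlinear energy–rate function.

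## I. Introduction

A transmitter with a backlog must repeatedly decide whether to pay for a transmission now or to wait for harvested energy or a better channel. Forecasts of traffic, weather and fading would help with this decision, but they are costly to obtain. A designer therefore needs to know how much even a perfect forecast could save.

One line of work studies causal scheduling under a known statistical model. The delay–power tradeoff of fading channels was developed in [2], [3]. Liu, Dai and Chen [1] considered a link with a harvesting battery and an RES, and derived delay optimal threshold policies for Bernoulli arrivals. They left rate-flexible transmission and time-varying channels for future work. A hybrid supply with fading was studied in [4]. A second line of work assumes that all inputs are known in advance [5]–[7]. Guarantees for online policies exist for throughput [8] and for energy under a common deadline [9].

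For average delay, the gap between causal and clairvoyant scheduling can be very large. Spencer, Sudan and Xu [10] studied admission control, where a diverted job plays the role of a packet sent on RES energy. At a fixed budget, their causal delay diverges in heavy traffic while the clairvoyant delay stays bounded; see also [11]. On the other hand, for a processor with a fixed power function, delay plus energy can be kept within a factor of two of the clairvoyant optimum [12], [13]. That result allows unequal job sizes in continuous time, but has neither fading nor harvesting. We know of no earlier constant-factor guarantee against a scheduler that foresees a general fading channel.

In this paper, we find the exact worst-case gap in two models. The *fading model* has no battery, a superlinear convex energy–rate function, and i.i.d. or, more generally, exchangeable channel and harvest states. The *battery model* has a finite battery, a fixed energy per packet and no rate limit. For stationary inputs, giving up all forecasts costs at most a factor $\alpha>1$ in delay together with a factor
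$$\beta(\alpha)=\alpha\ln\frac{\alpha}{\alpha-1}\tag{1}$$
in RES power. For example, twice the delay and 39% more power always make up for perfect prediction. The curve (1) cannot be improved anywhere, and the extremal instances belong to Case I of [1]. For a weighted sum of delay and energy, the corresponding guarantee needs neither stationarity nor knowledge of the statistics.

Our main tool is an exchange inequality for the fading model. The clairvoyant's decision to use a slot can be verified only after that slot has passed. We let the transmitter use the present slot as the clairvoyant would have used it at earlier positions in the history. Averaged over rearrangements of the history, this spends no more energy and leaves a backlog that is smaller in convex order. A doubly stochastic matrix then turns the comparison into a feasible policy.

Several ingredients have precedents. Randomizing a threshold with an exponential density comes from ski rental and TCP acknowledgment [14], [15]. The level decomposition in the battery model adapts an idea used for server provisioning in [16]. Matching the energy of a better informed schedule by rearranging it in time appears in [17], and solving the observed prefix offline is a familiar device in random-order problems [18].

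Section II defines the models, and Section III computes the clairvoyant optimum. Section IV constructs causal policies with no larger energy consumption. The main theorems are in Section V, and Section VI establishes their limits. Section VII concludes. The longer proofs are collected in the Appendix.

## II. System Model

### A. System Description

At the start of slot $t=1,2,\dots$, the transmitter observes a nonnegative integer $\nu_t$ and a state $\omega_t$. The state specifies the harvested energy $E_t$, the channel $h_t$ and a nonnegative integer $a(\omega_t)$. The number of arriving packets is
$$a_t=\nu_t+a(\omega_t).$$
The term $\nu_t$ represents arbitrary traffic. The term $a(\omega_t)$, which may be zero, allows traffic that is correlated with the harvest and the channel.

Sending $u$ packets takes energy $\psi(u,h_t)\in[0,\infty]$, where $\psi(0,h)=0$ and an infinite value marks an unsupported rate. This energy is taken from the harvest and a battery of capacity $B$, and the RES supplies any shortfall. If $u_t\in\{0,1,\dots\}$ packets are sent, the queue length, RES energy and battery level are
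$$\begin{aligned}
q_t&=q_{t-1}+a_t-u_t\ge 0,\\
g_t&=[\psi(u_t,h_t)-E_t-b_{t-1}]^+,\\
b_t&=\min\{B,\ [b_{t-1}+E_t-\psi(u_t,h_t)]^+\},
\end{aligned}\tag{2}$$
with $q_0=0$ and $b_0=B$. We study two special cases.

*1) The fading model.* Here $B=0$, and $\psi(\cdot,h)$ is nondecreasing and convex with $\psi(u,h)/u\to\infty$. The states are exchangeable, meaning that the law of $(\omega_1,\dots,\omega_t)$ is invariant under permutations for each $t$. The sequence $(\nu_t)$ is deterministic, or random and independent of the states. We can write
$$g_t=f(u_t,\omega_t),\qquad f(u,\omega)=\sum_{i=1}^{u}c_i(\omega),$$
where the marginal costs satisfy $0\le c_1\le c_2\le\cdots\le\infty$ and $c_i\to\infty$. This covers the Gaussian channel, $\psi(u,h)=(2^u-1)/h$, with or without a peak rate. With $E_t=0$, it is the packetized delay–power problem of [2] for i.i.d. fading.

*2) The battery model.* Here $\psi(u,h)=u$, and $B$ and $E_t$ are nonnegative integers. No assumption is made on the sequences $(a_t)$ and $(E_t)$.

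We also refer to *Case I* of [1]. It is the battery model with at most one packet sent per slot, and with independent Bernoulli sequences $(a_t)$ and $(E_t)$ of parameters $\eta_1,\eta_2\in(0,1)$. As in [1], we set
$$\mu_0=(1-\eta_1)\eta_2,\qquad \mu_2=\eta_1(1-\eta_2),\qquad \phi=\mu_2/\mu_0.$$

### B. Causal and Clairvoyant Scheduling

A *causal* policy chooses $u_t$ from the inputs up to slot $t$ and from private randomness independent of the inputs. A *clairvoyant* policy may use the entire input sequence. Let
$$Q_T=\sum_{t=1}^Tq_t,\qquad G_T=\sum_{t=1}^Tg_t.$$
Thus $Q_T$ is the total waiting time accumulated by slot $T$. For a given input and a price $\theta>0$, the clairvoyant optimum is
$$J_T(\theta)=\min_{u_1,\dots,u_T}\,(Q_T+\theta G_T).\tag{3}$$
This function is nonnegative, concave and piecewise linear in $\theta$. Its right derivative $J_T'(\theta)$ is the least RES energy of a schedule attaining the minimum.

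### C. Average Delay and Power Consumption

Suppose that $(\nu_t,\omega_t)$ is stationary, with arrival rate $\lambda=\mathbb E a_t\in(0,\infty)$. In accordance with Little's law, define
$$\bar D=\frac1\lambda\limsup_{T\to\infty}\frac{\mathbb EQ_T}{T},\qquad
\bar P=\limsup_{T\to\infty}\frac{\mathbb EG_T}{T}.$$
A pair $(D,p)$ is *achievable* by a class of policies if, for every $\varepsilon>0$, some policy in the class has $\bar D\le D+\varepsilon$ and $\bar P\le p+\varepsilon$. The causally achievable set is closed and upward closed. It is also convex, since a coin may be tossed at the start to choose between two policies.

## III. The Clairvoyant Optimum

The results of this section hold for each individual input sequence.

### A. The Fading Model

Fix $\theta>0$. An *opportunity* is a pair $(s,i)$ with $c_i(\omega_s)<\infty$, standing for the $i$th transmission in slot $s$. Its *key* is
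$$\kappa(s,i)=s+\theta c_i(\omega_s).$$
Let $\Gamma(\tau)$ be the finite set of opportunities with key at most $\tau$. If $n_r$ opportunities are offered in slot $r$ and used whenever a packet is present, the backlog after slot $t$ is given by the standard formula [19]
$$\max_{1\le s\le t+1}\ \sum_{r=s}^{t}(a_r-n_r),\tag{4}$$
where an empty sum is zero. Put $N(\omega,c)=\#\{i:c_i(\omega)\le c\}$. For $\xi\in[0,1)$, offering $\Gamma(t+\xi)$ leaves the backlog
$$Z_t^\xi=\max_{1\le s\le t+1}\ \sum_{r=s}^{t}\left[a_r-N\!\left(\omega_r,\frac{t-r+\xi}{\theta}\right)\right].\tag{5}$$

We pass from $\Gamma(t-1+\xi)$ to $\Gamma(t+\xi)$ by a procedure called *round $t$*. The new opportunities $(s,i)$ are offered one at a time, in decreasing order of $s$ and, within a slot, in increasing order of $i$. An opportunity is *accepted* if offering it lowers (4), necessarily by one. During the round, (4) falls from $Z_{t-1}^\xi+a_t$ to $Z_t^\xi$. Let $C_t^\xi$ be the sum of the costs $c_i(\omega_s)$ accepted in the round.

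**Lemma 1.** *In the fading model, for every input and every $T$,*
$$J_T(\theta)=\sum_{t=1}^T\int_0^1Z_t^\xi\,d\xi,\qquad\text{and}\qquad
\sum_{t=1}^TC_t^\xi\le J_T'(\theta)\quad\text{for all }\xi\in[0,1).\tag{6}$$

*Proof:* See Appendix A. ∎

*Remark:* For i.i.d. states and $\nu_t=0$, monotone convergence gives
$$\lim_{T\to\infty}\frac{\mathbb EJ_T(\theta)}{T}
=\mathbb E\,\sup_{n\ge0}\sum_{k=1}^{n}\left[a(\omega_k)-N\!\left(\omega_k,\frac{k-1+\xi}{\theta}\right)\right],$$
with $\xi$ uniform on $[0,1)$. The clairvoyant's combined cost of delay and energy is thus the expected maximum of one random walk, whose service increases with the step index.

### B. The Battery Model

Let $S_t=\sum_{r\le t}(a_r-E_r)$, with $S_0=0$. For an integer $k$, an *episode of level $k$* is a maximal run of consecutive times in $\{0,\dots,T\}$ on which $S_t\ge k$, provided that the run does not contain time $0$. An episode is *open* during its run. It is *active* in those slots of its run in which $S_t\ge k+B$. Let $L$ denote its number of active slots.

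An episode represents one unit of energy deficit. The battery covers the $B$ highest open episodes. Each remaining one either keeps a packet waiting or is paid for by the RES.

**Lemma 2.** *In the battery model, for every input and every $T$,*
$$J_T(\theta)=\sum_{\text{episodes}}\min\{L,\theta\}.\tag{7}$$
*Moreover, paying for each episode in its $(\lfloor\theta\rfloor+1)$th active slot defines a causal policy with $Q_T\le J_T(\theta)$ and $G_T=J_T'(\theta)$.*

*Proof:* See Appendix B. ∎

## IV. Causal Scheduling at the Clairvoyant's Energy

Lemma 1 suggests keeping the queue at $Z_t^\xi$ by following the rounds. This is infeasible, because round $t$ accepts opportunities in past slots whose channels are no longer available. We now remove this obstacle.

Fix $\theta$, $\xi$ and $\nu_1,\dots,\nu_t$, and drop the superscript $\xi$. Regard $Z_t$ and $C_t$ as functions of a word $w=(w_1,\dots,w_t)$ of states. When the word is rearranged, the numbers $\nu_r$ stay in place. The backlog at the start of round $t$ is
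$$Y_t(w)=Z_{t-1}(w_1,\dots,w_{t-1})+\nu_t+a(w_t).$$
Let $I_s(w)$ be the set of indices $i$ such that $(s,i)$ is accepted in round $t$. Let
$$\rho_sw=(w_1,\dots,w_{s-1},w_t,w_s,\dots,w_{t-1})$$
be the word obtained by moving the last letter to position $s$. Define
$$I(w)=\bigcup_{s=1}^tI_s(\rho_sw),\qquad v_t(w)=|I(w)|.\tag{8}$$
The union is disjoint, because $i\in I_s(\rho_sw)$ implies
$$t-s-1+\xi<\theta c_i(w_t)\le t-s+\xi.$$
All the transmissions counted by $v_t(w)$ belong to the present state $w_t$.

**Lemma 3 (exchange inequality).** *Let $\Omega$ be the set of distinct rearrangements of any word of length $t$. For every convex $V:\mathbb R\to\mathbb R$,*
$$\sum_{w\in\Omega}V\big(Y_t(w)-v_t(w)\big)\le\sum_{w\in\Omega}V\big(Z_t(w)\big).\tag{9}$$
*In addition,*
$$\sum_{w\in\Omega}f\big(v_t(w),w_t\big)\le\sum_{w\in\Omega}C_t(w).\tag{10}$$

*Proof:* See Appendix C. ∎

We use the following theorem of Hardy, Littlewood and Pólya (see [20]). If $y,z\in\mathbb R^n$ satisfy $\sum_kV(y_k)\le\sum_kV(z_k)$ for every convex $V$, then $y=Kz$ for some doubly stochastic matrix $K$. By (9), there is therefore a doubly stochastic matrix $K_t$, indexed by $\Omega$, with
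$$Y_t-v_t=K_tZ_t.\tag{11}$$
We choose the unique such matrix of least Euclidean norm. It depends on the observed states only through $\Omega$, and not on their order.

The policy maintains a probability distribution $\sigma_t$, written as a row vector, on the rearrangements of the observed history.

> **Algorithm 1.** Causal scheduling in the fading model with parameter $\theta$.
>
> 1. Draw $\xi$ and $\zeta$ independently and uniformly from $[0,1)$. Set $X_0=0$, and let $\sigma_0$ be concentrated on the empty word.
> 2. In slot $t$, append $\omega_t$ to each word in the support of $\sigma_{t-1}$. Call the resulting distribution $\sigma_t'$.
> 3. Set $\hat u_t=\sum_w\sigma_t'(w)v_t(w)$ and $X_t=X_{t-1}+\hat u_t$.
> 4. Send $u_t=\lfloor X_t+\zeta\rfloor-\lfloor X_{t-1}+\zeta\rfloor$ packets.
> 5. Set $\sigma_t=\sigma_t'K_t$, and return to step 2 for the next slot.

Let $\Pi_\theta$ denote Algorithm 1 in the fading model and the policy of Lemma 2 in the battery model.

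**Theorem 4.** *In either model, $\Pi_\theta$ is feasible and causal, and it uses neither the input statistics nor the horizon. For every $T$,*
$$\mathbb EQ_T\le\mathbb EJ_T(\theta),\qquad \mathbb EG_T\le\mathbb EJ_T'(\theta).\tag{12}$$

*Proof:* See Appendix D. ∎

*Remark:* The causal policy spends no more RES energy than the clairvoyant does at price $\theta$, and its delay is at most the clairvoyant's total cost. If the state is constant, Algorithm 1 simply keeps $q_t=Z_t^\xi$. In general $K_t$ may have $t!$ rows, and we make no claim of computational efficiency. The bounds below also apply to the optimal causal tradeoff, however it is computed.

## V. Delay Optimal Scheduling Without Forecasts

### A. Weighted Delay and Energy

Fix a weight $\ell>0$ and a factor $\alpha>1$. Put $x=\ln\frac{\alpha}{\alpha-1}$, so that $\alpha=1/(1-e^{-x})$ and $\beta(\alpha)=\alpha x$. Consider the policy that draws $\theta$ once from the density
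$$\frac{e^{\theta/\ell}}{\ell\,(e^x-1)},\qquad 0<\theta\le x\ell,\tag{13}$$
and then runs $\Pi_\theta$.

**Theorem 5.** *In the fading model and in the battery model, this policy satisfies*
$$\mathbb E[Q_T+\ell G_T]\le\alpha\,\mathbb EQ_T^*+\beta(\alpha)\,\ell\,\mathbb EG_T^*\tag{14}$$
*for every $T$ and every clairvoyant policy with totals $Q_T^*$ and $G_T^*$. In particular, the choice $\alpha=e/(e-1)$ gives*
$$\mathbb E[Q_T+\ell G_T]\le\frac{e}{e-1}\,\mathbb EJ_T(\ell).\tag{15}$$

*Proof:* For each input,
$$\int_0^{x\ell}\big(J_T(\theta)+\ell J_T'(\theta)\big)\frac{e^{\theta/\ell}}{\ell(e^x-1)}\,d\theta
=\frac{e^xJ_T(x\ell)-J_T(0+)}{e^x-1}\le\alpha J_T(x\ell).\tag{16}$$
Take expectations and apply (12). Then use $J_T(x\ell)\le Q_T^*+x\ell G_T^*$ to obtain (14), or set $x=1$ to obtain (15). ∎

### B. The Tradeoff Under a Power Constraint

We now come to the problem posed in [1], that of minimizing delay under an average RES power constraint.

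**Theorem 6.** *Consider the fading model or the battery model, with stationary inputs and $0<\lambda<\infty$. If $(D,p)$ is achievable by clairvoyant policies, then for every $\alpha>1$ the pair*
$$\Big(\alpha D,\ \ \alpha\ln\frac{\alpha}{\alpha-1}\cdot p\Big)$$
*is achievable by causal policies.*

*Proof:* See Appendix E. ∎

*Remark:* The factors do not depend on the load, the fading law, the burstiness of the traffic or the battery size. Some values are listed in Table I. Since $\beta(\alpha)=1+\frac1{2\alpha}+O(\alpha^{-2})$, a small relative power margin $\varepsilon$ limits the delay advantage of forecasting to about $1/(2\varepsilon)$. This is consistent with the unbounded advantage found in [10] at zero margin. Unlike the density (13), the mixture of policies that meets a prescribed power budget may depend on the statistics.

**Table I.** Delay and power factors that make up for perfect forecasts.

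| Delay factor $\alpha$ | 1.1 | 1.25 | 1.582 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|
| Power factor $\beta(\alpha)$ | 2.638 | 2.012 | 1.582 | 1.386 | 1.116 | 1.054 |

When $B=0$, the fading model already includes the one-packet limit and all the batch sizes of [1]. In Case I, the limit can also be combined with a battery.

**Corollary 7.** *Theorem 6 holds in Case I for every finite $B$, with all policies restricted to one packet per slot.*

*Proof:* See Appendix F. ∎

## VI. Tightness Results

**Theorem 8.** *Fix an integer $B\ge0$, a factor $\alpha>1$ and $\beta'<\beta(\alpha)$. There are parameters $\eta_1,\eta_2$ in Case I and a clairvoyantly achievable pair $(D,p)$ such that $(\alpha D,\beta'p)$ is not causally achievable. This remains true if the causal policy knows the statistics and has no rate limit. Likewise, (15) does not hold for all inputs and weights with any constant smaller than $e/(e-1)$.*

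*Proof:* See Appendix G. ∎

*Remark:* For $B=0$, these instances belong to the fading model. Hence (1) is the exact worst-case curve in both models. In particular, general i.i.d. fading, flexible rates and bursty traffic make forecasts no more valuable in the worst case than they are on a Bernoulli link.

Some assumption on the order of the channel states is needed. Take one packet, weight $\ell=1$, a long horizon and energy cost $M$ in the first slot. Suppose that all later slots cost $0$, or that all of them cost $M^2$. The clairvoyant pays $1$ or $M$, respectively. Any causal policy loses a factor of at least $M/2$ on one of these two inputs.

The two models also cannot be merged.

**Proposition 9.** *There is an instance of (2) with $B=3$, a static channel, convex $\psi$ and bounded i.i.d. inputs, in which a clairvoyant has finite delay and $\bar P=0$, while every causal policy with finite delay has $\bar P\ge1/40$.*

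*Proof:* See Appendix H. ∎

## VII. Conclusions

We determined the worst-case value of perfect forecasts for two kinds of links: battery-free links with convex energy costs and exchangeable fading, and battery links with a fixed energy per packet and no rate limit. For stationary inputs, a factor $\alpha$ in delay and a factor $\alpha\ln\frac{\alpha}{\alpha-1}$ in RES power make up for complete knowledge of the future, and no smaller power factor suffices. For the weighted sum of delay and energy, the optimal ratio is $e/(e-1)$, and it is attained without statistical knowledge.

Two questions remain open. The first is whether Algorithm 1 has a polynomial-time counterpart with the same guarantee. The second is whether (1) holds when a positive finite battery is combined with a rate limit and batch arrivals, as in Cases II and III of [1].

## Appendix

### A. Proof of Lemma 1

Let $A_t=\sum_{r\le t}a_r$. Call a set of opportunities in slots $1,\dots,T$ *independent* if, for each $t$, it has at most $A_t$ elements in slots $1,\dots,t$. These nested constraints define a matroid. We use the standard fact that scanning the elements of a matroid in nondecreasing order of weight, and keeping those that raise the rank, gives a minimum-weight basis [21].

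The rank of a set contained in slots $1,\dots,t$ is the number of packets that it can serve, namely $A_t$ minus (4). In particular,
$$\operatorname{rank}\Gamma(t+\xi)=A_t-Z_t^\xi.$$

A schedule corresponds to the independent set $I=\{(s,i):i\le u_s\}$. A transmission in slot $s$ lowers $Q_T$ by $T+1-s$, so
$$Q_T+\theta G_T=\sum_{t=1}^TA_t-\sum_{(s,i)\in I}\big(T+1-\kappa(s,i)\big).\tag{17}$$
Conversely, any independent set gives a schedule whose cost is at most the right side of (17), by using the cheapest opportunities in each slot. For every independent $I$,
$$\sum_{(s,i)\in I}\big(T+1-\kappa(s,i)\big)\le\int_1^{T+1}|I\cap\Gamma(\tau)|\,d\tau\le\int_1^{T+1}\operatorname{rank}\Gamma(\tau)\,d\tau.\tag{18}$$
Scanning the opportunities with key below $T+1$ in order of their keys attains equality throughout. This proves the identity in (6).

Now let $I$ correspond to any optimal schedule, so that equality holds in (18). Both integrands are right-continuous step functions. Hence $I\cap\Gamma(\tau)$ is a basis of $\Gamma(\tau)$ for every $\tau<T+1$.

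For $t\le T$, restrict the matroid to $\Gamma(t+\xi)$ and contract $\Gamma(t-1+\xi)$. The elements of $I$ offered in round $t$ form a basis of this minor. Round $t$ scans the minor in nondecreasing order of energy cost, since its elements in slot $s$ satisfy
$$\theta c_i(\omega_s)\in(t-s-1+\xi,\ t-s+\xi].$$
It accepts exactly those that raise the rank. Therefore $C_t^\xi$ is at most the cost of the elements of $I$ offered in that round. Summing over $t$ gives $\sum_tC_t^\xi\le G_T$. Taking an optimal schedule of least energy completes the proof. ∎

### B. Proof of Lemma 2

*Lower bound.* For any schedule, put $y_t=q_t-b_t+B$. By (2),
$$y_0=0,\qquad y_t\ge0,\qquad y_t\ge y_{t-1}+a_t-E_t-g_t,\qquad q_t\ge y_t-B.\tag{19}$$
The integers $H_t=S_t-y_t$ thus satisfy
$$H_t\le S_t,\qquad H_t-H_{t-1}\le g_t,\qquad S_t-B-H_t\le q_t.$$
Just before an episode of level $k$, we have $H<k$. There are two possibilities.

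- If $H$ reaches $k$ during the episode, then $H_{t-1}<k\le H_t$ in one of its slots. At most $g_t$ levels have this property in slot $t$.
- Otherwise, $H_t<k\le S_t-B$ in each of its $L$ active slots. At most $q_t$ levels have this property in slot $t$.

Summing over episodes gives $Q_T+\theta G_T\ge\sum\min\{L,\theta\}$.

*From payments to schedules.* The episodes open at time $t$ have the levels $\min_{0\le r\le t}S_r<k\le S_t$. They form a stack: a lower episode contains each higher one and is active whenever the higher one is.

Suppose that some episodes are marked as paid, each in one of its active slots. Call the marking *orderly* if, whenever an episode is paid, all open episodes below it are paid by the end of that slot. For an orderly marking, let $g_t$ be the number of payments in slot $t$, and let $y_t$ be the number of open unpaid episodes after that slot. The unpaid episodes are at the top of the stack, so
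$$y_t=[y_{t-1}+a_t-E_t]^+-g_t.\tag{20}$$

If $g_t>0$, then $y_t\ge B$. Indeed, the episode being paid is active, so the top $B$ episodes lie above it. They are inactive and cannot be paid now. By orderliness, they were not paid earlier.

Define
$$q_t=[y_t-B]^+,\qquad b_t=[B-y_t]^+,\qquad u_t=q_{t-1}+a_t-q_t.$$
Then $u_t\ge0$, because $y_t\le y_{t-1}+a_t$. If $y_{t-1}+a_t-E_t<0$, then $b_{t-1}+E_t-u_t>B$, $b_t=B$ and $g_t=0$. Otherwise $b_{t-1}+E_t-u_t=b_t-g_t$ with $b_tg_t=0$. In both cases (2) holds. Thus an orderly marking defines a schedule in which $q_t$ is the number of active unpaid episodes.

*Two markings.* Paying for each episode with $L>\theta$ in its first active slot is orderly and costs $\sum\min\{L,\theta\}$. This proves (7). Paying in the $(\lfloor\theta\rfloor+1)$th active slot is orderly and causal. It gives
$$Q_T=\sum\min\{L,\lfloor\theta\rfloor\}\le J_T(\theta),\qquad G_T=\#\{\text{episodes with }L>\theta\}=J_T'(\theta).\qquad∎$$

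### C. Proof of Lemma 3

For $i\in I_s(w)$, let $z_{s,i}(w)$ be the backlog (4) just before $(s,i)$ is offered. We first show that
$$z_{s,i}(\rho_sw)\le Y_t(w)-i+1\qquad\text{for }i\in I_s(\rho_sw).\tag{21}$$

Consider round $t$ for the word $\rho_sw$, just before $(s,i)$ is offered. The letter $w_t$ is in position $s$ and has offered $i-1$ opportunities.

A letter $w_r$ with $r<s$ is in position $r$, which has not yet been processed in this round. A letter $w_r$ with $s\le r<t$ is in position $r+1$, which has already been processed. In both cases, $w_r$ has offered exactly
$$N\!\left(w_r,\frac{t-1-r+\xi}{\theta}\right)$$
opportunities. These are the numbers that appear in $Z_{t-1}(w_1,\dots,w_{t-1})$.

Since $(s,i)$ lowers the maximum in (4), that maximum is attained by a sum starting at some $s_0\le s$. Consequently,
$$z_{s,i}(\rho_sw)=\nu_t+a(w_t)-(i-1)+\sum_{r=s_0}^{t-1}\left[\nu_r+a(w_r)-N\!\left(w_r,\frac{t-1-r+\xi}{\theta}\right)\right].$$
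The last sum is at most $Z_{t-1}(w_1,\dots,w_{t-1})$, which proves (21).

Let $\Delta(z)=V(z)-V(z-1)$, a nondecreasing function. Each acceptance lowers the backlog by one, so
$$V(Y_t(w))-V(Z_t(w))=\sum_{s=1}^t\sum_{i\in I_s(w)}\Delta(z_{s,i}(w)).$$
Sum this identity over $\Omega$. For each $s$, replace $w$ by $\rho_sw$, which is allowed because $\rho_s$ is a bijection of $\Omega$. By (21) and the disjointness in (8),
$$\begin{aligned}
\sum_{w\in\Omega}\big[V(Y_t(w))-V(Z_t(w))\big]
&\le\sum_{w\in\Omega}\ \sum_{i\in I(w)}\Delta(Y_t(w)-i+1)\\
&\le\sum_{w\in\Omega}\ \sum_{i=1}^{v_t(w)}\Delta(Y_t(w)-i+1)\\
&=\sum_{w\in\Omega}\big[V(Y_t(w))-V(Y_t(w)-v_t(w))\big].
\end{aligned}$$
The second inequality holds because $I(w)$ consists of $v_t(w)$ distinct positive integers. This proves (9).

For the same reason, and because the marginal costs are nondecreasing,
$$f(v_t(w),w_t)\le\sum_{s=1}^t\sum_{i\in I_s(\rho_sw)}c_i\big((\rho_sw)_s\big).$$
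Summing over $\Omega$ and using the same bijections gives (10). ∎

### D. Proof of Theorem 4

The battery model is covered by Lemma 2. In the fading model, condition on $(\nu_t)$ and $\xi$.

*Feasibility.* Every word in the support of $\sigma_t'$ ends in $\omega_t$. By (11),
$$\sigma_tZ_t=\sigma_t'(Y_t-v_t)=\sigma_{t-1}Z_{t-1}+a_t-\hat u_t.$$
By induction,
$$A_t-X_t=\sigma_tZ_t\ge0.\tag{22}$$
Since $A_t$ is an integer and $\zeta<1$, the cumulative departures $\lfloor X_t+\zeta\rfloor$ never exceed $A_t$. Also $u_t\in\{\lfloor\hat u_t\rfloor,\lceil\hat u_t\rceil\}$. This is a supported rate, because every $v_t(w)$ is one.

Averaged over $\zeta$, the variable $u_t$ has mean $\hat u_t$. Apply Jensen's inequality to the piecewise linear interpolation of $f(\cdot,\omega_t)$. Together with (22), this yields
$$\mathbb E_\zeta q_t=\sum_w\sigma_t(w)Z_t(w),\qquad
\mathbb E_\zeta g_t\le\sum_w\sigma_t'(w)f(v_t(w),w_t).\tag{23}$$

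*Uniformity.* Fix a rearrangement class $\Omega$ of words of length $t$. Write $\sigma_t(\cdot\mid o)$ and $\sigma_t'(\cdot\mid o)$ for the distributions produced when the observed history is $o\in\Omega$. We claim that
$$\sum_{o\in\Omega}\sigma_t'(w\mid o)=\sum_{o\in\Omega}\sigma_t(w\mid o)=1\qquad\text{for every }w\in\Omega.\tag{24}$$
Only histories with $o_t=w_t$ contribute to the first sum. Their prefixes range over all rearrangements of $(w_1,\dots,w_{t-1})$, so that sum is one by induction. The second sum is then also one, because the same doubly stochastic matrix $K_t$ is used for every $o\in\Omega$.

By exchangeability, the observed history is uniform on its rearrangement class, given that class. Equations (23), (24) and (10) therefore give
$$\mathbb Eq_t=\mathbb EZ_t^\xi,\qquad \mathbb Eg_t\le\mathbb EC_t^\xi.$$
Sum over $t$, average over $\xi$ and $(\nu_t)$, and apply Lemma 1. ∎

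### E. Proof of Theorem 6

In both models, the last increment $J_t-J_{t-1}$ cannot decrease if an extra slot is placed before the input. In (5), this adds one candidate to the maximum. In (7), it leaves the existing episodes intact and may create new ones. By stationarity, the expected increments are nondecreasing in $t$. Hence the limit
$$m(\theta)=\lim_{T\to\infty}\frac{\mathbb EJ_T(\theta)}{T}$$
exists. It is nonnegative, nondecreasing and concave, and the hypothesis gives
$$m(\theta)\le\lambda D+\theta p.\tag{25}$$

For $0<\delta<\theta$, concavity implies $J_T'(\theta)\le[J_T(\theta)-J_T(\theta-\delta)]/\delta$. Apply Theorem 4, and let $T\to\infty$ and then $\delta\to0$. It follows that $\Pi_\theta$ satisfies
$$\lambda\bar D\le m(\theta),\qquad \bar P\le m'_-(\theta),\tag{26}$$
where $m'_-$ is the left derivative.

Suppose that $(\alpha D,\beta(\alpha)p)$ is not causally achievable. It can then be strictly separated from the achievable set by a linear functional with nonnegative coefficients. Since that set lies in the nonnegative quadrant, both coefficients can be increased slightly and made positive. By (26), there are therefore $\ell>0$ and $\gamma$ such that
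$$m(\theta)+\ell m'_-(\theta)\ge\gamma>\alpha\lambda D+\ell\beta(\alpha)p\qquad\text{for all }\theta>0.$$
Integrating against (13), as in (16), and using (25) gives
$$\gamma\le\alpha\,m(x\ell)\le\alpha\lambda D+\ell\beta(\alpha)p,$$
a contradiction. ∎

### F. Proof of Corollary 7

A clairvoyant policy with the rate limit is also feasible without it, so (25) holds. It suffices to attain (26) with one packet per slot.

Run $\Pi_\theta$ without the limit. Since $S_t$ moves by at most one per slot, simultaneously active episodes have accumulated different numbers of active slots. Thus $y_t\le B+\theta$ in (20).

View each slot as the move from $y$ to $[y+a_t-E_t]^+$, followed by unit downward moves due to payments. Along a subsequence of horizons, the time-averaged distribution of $y_t$ converges to some $(\pi_y)$, and the rate of payments from $y+1$ to $y$ converges to some $r_y\ge0$. Balancing the crossings between $y$ and $y+1$ gives
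$$\mu_2\pi_y=\mu_0\pi_{y+1}+r_y,\qquad\text{with } r_y=0\text{ for }y<B.\tag{27}$$

Now consider the following policy from the class used in [1]. It sends one packet whenever a packet and harvested or stored energy are available. If a packet arrives in state $y\ge B$ without a harvest, it uses the RES with probability $r_y/(\mu_2\pi_y)$. The resulting birth–death chain stays in the support of $\pi$ and, by (27), has stationary law $\pi$. Its mean backlog is $\sum_y[y-B]^+\pi_y$ and its RES power is $\sum_yr_y$. It therefore satisfies (26), and the separation argument of Appendix E applies. ∎

### G. Proof of Theorem 8

*Causal policies.* Let
$$\gamma=\frac{\phi}{\sum_{k=0}^B\phi^{-k}}.$$
Define $V(0)=0$ and
$$V(y)-V(y-1)=\begin{cases}\dfrac{\gamma}{\mu_2}\displaystyle\sum_{k=0}^{y-1}\phi^{-k},&1\le y\le B+1,\\[2mm]1/\mu_0,&y>B+1.\end{cases}$$
All increments lie in $[0,1/\mu_0]$, and the increment at $B+1$ equals $1/\mu_0$. The drift
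$$\mathbb EV([y+a_t-E_t]^+)-V(y)$$
equals $\gamma$ for $y\le B$. For $y>B$ it equals $\phi-1\ge\gamma-1$.

Under a causal policy, $(a_t,E_t)$ is independent of $y_{t-1}$. By (19),
$$\mathbb E\big[q_{t-1}+g_t/\mu_0+V(y_t)-V(y_{t-1})\big]\ge\gamma.$$
If $\bar D<\infty$, then $\mathbb EV(y_T)$ is bounded along a subsequence of horizons. Summing over $t$ shows that every causal policy satisfies
$$\eta_1\bar D+\bar P/\mu_0\ \ge\ \limsup_{T\to\infty}\frac{\mathbb E[Q_T+G_T/\mu_0]}{T}\ \ge\ \gamma.\tag{28}$$

*A clairvoyant policy.* Put $x=\ln\frac{\alpha}{\alpha-1}$ and $\theta=x/\mu_0$. On the infinite input sequence, pay for each episode with $L>\theta$ in its first active slot. Such a slot has $a_t=1$ and $E_t=0$, and it contains only one payment. By (20), the resulting schedule sends at most one packet per slot.

Episodes begin at rate $\mu_2$. The mean backlog and RES power are therefore at most
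$$\eta_1D:=\mu_2\,\mathbb E[L\mathbf 1_{\{L\le\theta\}}],\qquad p:=\mu_2\Pr\{L>\theta\}.$$
The gambler's ruin formula gives $\Pr\{L>0\}=1/\sum_{k=0}^B\phi^{-k}$, so $\mu_2\Pr\{L>0\}=\mu_0\gamma$.

Let $\eta_2\to0$ with $\eta_1/\eta_2\to0$. Once an episode first becomes active, $S_t$ stays constant for a geometric time with parameter $\mu_0+\mu_2$. With probability $(1+\phi)^{-(B+1)}\to1$, its next $B+1$ moves are downward, and then $L$ equals this holding time. Conditional on $L>0$, the variable $\mu_0L$ thus converges in law to an exponential variable of mean one. It follows that
$$\frac{\eta_1D}{\gamma}\to1-(1+x)e^{-x},\qquad\frac{p}{\mu_0\gamma}\to e^{-x}.\tag{29}$$
Consequently,
$$\frac{\alpha\eta_1D+\beta'p/\mu_0}{\gamma}\ \to\ 1-\big(\beta(\alpha)-\beta'\big)e^{-x}<1.$$
By (28), the pair $(\alpha D,\beta'p)$ is eventually not causally achievable.

Finally, take $x=1$ and $\ell=1/\mu_0$. By (29), the clairvoyant's weighted cost per slot is at most $(1-1/e+o(1))\gamma$. By (28), that of any causal policy is at least $\gamma$. ∎

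### H. Proof of Proposition 9

Let $B=3$, $\psi(1)=1$, $\psi(2)=3$ and $\psi(u)=\infty$ for $u\ge3$. Let $E_t$ be $0$ or $6$ with equal probability. Independently, let $a_t\in\{0,2\}$ have mean $1.55$. Call a slot *dry* if $E_t=0$.

The clairvoyant offers two transmissions in each harvesting slot, which leaves the battery full. It also offers two in an isolated dry slot. In a longer dry run, it offers one in each of the first three slots, as far as the run extends. It uses these offers whenever packets are present, and never needs the RES.

After the first three slots, the offered service has mean
$$1+\tfrac28+\tfrac18+\tfrac18+\tfrac1{16}=\tfrac{25}{16}>1.55.$$
It is bounded and depends only on $E_{t-3},\dots,E_{t+1}$. Split each sum in (4) into five subsequences of independent terms and apply Hoeffding's inequality. This gives an exponential tail for $q_t$, uniformly in $t$, so the delay is finite.

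For a causal policy, let $W(0),W(1),W(2),W(3)$ be $0,\frac12,\frac34,1$. In a harvesting slot, $u_t-2g_t+W(b_t)\le3$. In a dry slot,
$$u_t-2g_t+W(b_t)\le2W(b_{t-1}).$$
This is checked directly when $g_t=0$. When $g_t>0$, we have $g_t\ge1$ and $b_t=0$, so the left side is nonpositive. Since $E_t$ is independent of $b_{t-1}$,
$$\mathbb E[u_t-2g_t]\le\tfrac32+\mathbb E[W(b_{t-1})-W(b_t)].$$
If the delay is finite, the throughput tends to $1.55$ along a subsequence of horizons. Hence $1.55-2\bar P\le1.5$, that is, $\bar P\ge1/40$. ∎
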